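\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}_n}
\newcommand{\cube}{\mathcal{X}_n}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of the Error Bound for ReLU Deep Neural Networks
in Time Series Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wu26} bases prediction inference for non-linear autoregressions on a
high-probability $L_2$ error bound for least squares Deep Neural Networks (DNN)
trained on $\beta$-mixing data. We give a short proof of this bound, with the same
rate and a smaller exceptional probability. We first symmetrize a product instead
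of a sum. The random signs then average out exactly, so no localization, chaining
or Bernstein-type inequality is needed. We then construct the approximating network
directly, at a fixed depth. Only Sauer's lemma and the pseudo-dimension bound for
ReLU networks are imported. Lastly, a coupling yields the other theorem of that
paper, the consistency of the forward bootstrap, under weaker conditions.
\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords:}} Deep neural networks, Mixing, Symmetrization,
Forward bootstrap\\
\noindent\textbf{\textit{2020 Mathematics Subject Classification codes:}}
62G08, 62G09, 62M10}

\section{Introduction}
A forecast of a non-linear time series is usually produced by fitting the mean
function and running the fitted model into the future. The forward bootstrap of
\citet{pan16} does this with resampled residuals. Recently, \citet{wu26} justified
the procedure when the fit is a fully connected ReLU network with unrestricted
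weights. The central result is an $L_2$ error bound for the fit (Theorem 3.3 there),
from which the consistency of the bootstrap predictive distribution (Theorem 3.6
there) is deduced.

The existing proof of the error bound checks the conditions of a variant of a sieve
theorem of \citet{brown24}. That theorem carries the localization analysis of
\citet{farrell21} over to blocks of dependent data, using Rademacher complexities,
contraction and chaining. The approximation error is taken from \citet{yz20}.
A more direct route is suggested by \citet{ren10} and \citet{barrera21}, who cut the
sample into nearly independent subsamples and apply an inequality for independent
data such as Theorem 11.4 of \citet{gyorfi02}. However, the work then lies in that
inequality. Its proof needs a symmetrization, a second uniform deviation bound to
compare true and empirical variances, random covers and Bernstein's inequality.

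Lighter tools are known for independent data. \citet{liang15} replace localization by
a quadratic offset, and \citet[Lemma 21]{li26} obtain a uniform Bernstein inequality
from a ghost sample and covering numbers. Closest to our argument is
\citet{portier26}, who proves relative deviation bounds for non-negative functions by
Jensen's inequality and symmetrization. In his treatment of sets that miss the sample,
each pattern contributes at most one to an expectation.

We arrange the same cancellation for an excess loss, which can have either sign. The
ghost sample of \citet{vc71} is applied to the product $\prod_i(1+g(Z_i)-\E g)$, where
$g$ is the exponential of a negative multiple of the excess loss. Such products are
familiar from testing by betting \citep{wsr24}, and exponentiated losses from
\citet{zhang06}. Since the product is affine in each factor, the ghost sample enters
through an identity and the random signs leave through an identity. No empirical
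variance appears, and Markov's inequality gives the fast rate. From \citet{ren10} and
\citet{barrera21} we keep the division into subsamples.

Section~\ref{sec:dnn} describes the networks. Section~\ref{sec:main} states the error
bound and the bootstrap theorem, and Section~\ref{sec:disc} discusses their scope. All
proofs are in the Appendix; the error bound occupies \ref{app:approx}--\ref{app:main}.

\section{Fully Connected ReLU Networks}\label{sec:dnn}
Let $\sigma(x)=\max(x,0)$ act coordinatewise. A network of depth $L$ is a function
$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0$ from $\mathbb{R}^d$ to
$\mathbb{R}$, where the $A_l$ are affine. Its width is the largest dimension of its $L$
hidden layers.

\begin{definition}
$\NN$ is the class of networks $f$ of depth at most $L_n$ and width at most $H_n$ such
that $|f|\le 2B_n$ everywhere.
\end{definition}

\begin{remark}[Building networks]\label{rem:build}
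The identities $x=\sigma(x)-\sigma(-x)$ and $\max(x,y)=x+\sigma(y-x)$ let a network
carry values forward, take maxima, minima and absolute values, and clip to an interval,
at constant cost. On a compact interval, a continuous function with $p$ linear pieces
is a network of depth one and width $p$.
\end{remark}

\begin{remark}[Two counting facts]\label{rem:count}
The pseudo-dimension $V$ of $\NN$ is the largest number of comparisons $f(x_i)>y_i$ for
which all outcomes occur as $f$ runs over $\NN$. By the lemma of \citet{sauer72}, any
$m$ such comparisons have at most $(m+1)^V$ joint outcomes. By \citet{bartlett19}, a
ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension
$O(WL\log W)$. Hence $V=O(L_n^2H_n^2\log(L_nH_n))$ for fixed $d$.
\end{remark}

We complete all probability spaces. The suprema over $\NN$ below are then measurable,
being suprema of jointly Borel functions over a closed set of weights.

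\section{Estimation Error and Prediction Intervals with DNN}\label{sec:main}
We observe $\bar Y_n=(Y_{1-d},\dots,Y_n)$ from the model
\[
Y_t=f_0(X_t)+\xi_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),
\]
where the innovations $\xi_t$ are i.i.d., centered and independent of the past. We write
$\pi$ for the law of $X_t$, $\|\cdot\|$ for the norm of $L_2(\pi)$, $|\cdot|$ for the
Euclidean norm and $\cube=[-B_n,B_n]^d$. Constants in $\lesssim$ and $\asymp$ do not
depend on $n$. The assumptions of \citet{wu26} are as follows.
\begin{itemize}
\item A1. Let $r=k+\alpha$ with an integer $k\ge0$ and $0<\alpha\le1$. On $\cube$, we
have $|f_0|\le B_n$, the derivatives of $f_0$ of orders $0,\dots,k$ are bounded by a
constant $A$, and those of order $k$ are $\alpha$-H\"older with constant $A$.
\item A2. $\{Y_t\}$ is strictly stationary with an absolutely continuous marginal law,
and $\beta(j)\le C_\beta'e^{-C_\beta j}$ for some $C_\beta,C_\beta'>0$.
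\item A3. $\log(n)\,\Prob(\max_{1\le t\le n}|Y_t|\ge B_n)\to0$.
\end{itemize}
Here $\beta(j)$ is the total variation distance between the joint law of
$(Y_s)_{s\le t}$ and $(Y_s)_{s\ge t+j}$ and the product of their laws, maximized over
$t$. The constant $A$ is discussed in Remark~\ref{rem:A}. The estimator is any
measurable $\hat f_n\in\NN$ with
\begin{equation}\label{eq:erm}
Q_n(\hat f_n)\le\inf_{f\in\NN}Q_n(f)+\theta_n,\qquad
Q_n(f)=\frac1n\sum_{t=1}^n(Y_t-f(X_t))^2,
\end{equation}
where the optimization error $\theta_n\ge0$ may be random and is $o_P(1)$.

We begin with the network to which $\hat f_n$ will be compared.

\begin{lemma}\label{lem:approx}
Under A1, there is $c=c(d,r)$ with the following property. For every integer $M\ge2$,
some network $f^*$ of depth at most $c$ and width at most $cM^d$ satisfies
$|f^*|\le B_n$ everywhere and $|f^*-f_0|\le cA(1+2B_n)^rM^{-r}$ on $\cube$.
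\end{lemma}

The ingredients are known: local Taylor polynomials and squaring by sawtooth functions
\citep{yarotsky17}, piecewise linear spikes \citep{yarotsky18}, and sawtooth functions
with many teeth \citep{lu21}. We combine them so that only a bounded number of
multiplications is needed. The next lemma takes the place of the empirical process
theory.

\begin{lemma}[Symmetrization of a product]\label{lem:prod}
Let $Z_1,\dots,Z_m$ be i.i.d. Let $\mathcal G$ be a class of functions with values in
$[1/2,3/2]$ that has at most $N$ distinct restrictions to any $2m$ points. Then,
assuming measurability of the suprema involved,
\[
\E\sup_{g\in\mathcal G}\prod_{i=1}^m\bigl(1+g(Z_i)-\E g(Z_1)\bigr)\le N.
\]
\end{lemma}

To apply it, let $\tilde Y_t$ be $Y_t$ clipped to $[-2B_n,2B_n]$, let
$\tilde f(x)=\E[\tilde Y_t\mid X_t=x]$, and let $\tilde Q_n$ be $Q_n$ with the responses
$\tilde Y_t$. The inputs $X_t$ are not clipped.

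\begin{lemma}\label{lem:oracle}
Assume A2. Fix $f^*\in\NN$, $\delta>0$ and an integer $a$ with $d<a\le n$. With
probability at least $1-e^{-\delta}-n\beta(a-d)$, every $f\in\NN$ satisfies
\[
\|f-\tilde f\|^2\le C_0\Bigl(\|f^*-\tilde f\|^2
+\bigl[\tilde Q_n(f)-\tilde Q_n(f^*)\bigr]_+
+\frac{B_n^2\,a\,(V\log n+\delta)}{n}\Bigr),
\]
where $C_0$ is an absolute constant.
\end{lemma}

Choosing $M$, $a$ and $\delta$ now gives the main theorem.

\begin{theorem}[Theorem 3.3 of \citealp{wu26}]\label{thm:main}
Assume A1--A3. Let $0\le K_B<\frac1{2(r+d)+2}$, $\gamma=\frac{1/2-K_B}{r+d}$, and
\[
B_n\asymp n^{K_B},\qquad L_n\asymp\log n,\qquad H_n\asymp n^{d\gamma}\log n.
\]
Put $\mu_n=\max\{6\E[Y_1^2\mathbf 1_{\{|Y_1|\ge B_n\}}],n^{-1}\}$ and
$\delta_n=C_\delta n^{2rK_B+2d\gamma}\log^6n$, with any $C_\delta>0$. There is a
constant $C$ such that, with
\[
\epsilon_n=C\bigl(n^{rK_B-r\gamma}\log^4n+\sqrt{\mu_n+\theta_n}\,\bigr),
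\]
every estimator satisfying \eqref{eq:erm} obeys, for all large $n$,
\begin{equation}\label{eq:main}
\Prob\bigl(\|\hat f_n-f_0\|>\epsilon_n\bigr)\le
e^{-\delta_n}+C_\beta'n^{1-2C_\beta\log n}
+\Prob\Bigl(\max_{1\le t\le n}|Y_t|\ge2B_n\Bigr).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
The radius $\epsilon_n$ is that of \citet{wu26}. The exceptional probability there is
\begin{equation}\label{eq:wu}
e^{-\delta_n}+\frac{2C_\beta'n^{1-C_\beta\log n}}{\log n}
+4\log(n)\,\Prob\Bigl(\max_{1\le t\le n}|Y_t|\ge2B_n\Bigr),
\end{equation}
which dominates \eqref{eq:main} term by term. The last term is derived there with the
absolute value but printed without it. To cover the printed form too,
Appendix~\ref{app:tail} shows that this term can be deleted from \eqref{eq:wu}
altogether.
\end{remark}

\begin{remark}[The constant in A1]\label{rem:A}
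\citet{wu26} asks for a finite H\"older norm on $\cube$ and treats it as a constant in
the proof. Finiteness for each $n$ separately would not suffice. Take $d=1$, $K_B>0$,
$f_0(x)=\sin(e^x)$, $\theta_n=1/n$ and Student innovations with more than $1/K_B$
degrees of freedom. Then A2 and A3 hold and $\epsilon_n$ decays polynomially. But a
member of $\NN$ has at most $(H_n+1)^{L_n}=e^{O(\log^2n)}$ linear pieces, so it is affine
on almost all oscillations of $f_0$ in $[\log^3n,\log^3n+1]$. Its error is therefore at
least a negative power of $\log n$. If $A=A_n$ grows, our proof applies with the first
term of $\epsilon_n$ multiplied by $1+A_n$.
\end{remark}

\subsection{Forward bootstrap and quantile prediction interval}
The forward bootstrap starts from $Y_t^*=Y_t$ for $t\le n$ and iterates
$Y_t^*=\hat f_n(X_t^*)+\xi_t^*$ for $t>n$, where $X_t^*=(Y_{t-1}^*,\dots,Y_{t-d}^*)$.
The $\xi_t^*$ are drawn with replacement from the residuals
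$\hat\xi_s=Y_s-\hat f_n(X_s)$, $1\le s\le n$. Since the network is now evaluated at
points that depend on its training data, we add three conditions.
\begin{itemize}
\item C1. The Lipschitz constant $\Lambda_n$ of $\hat f_n-f_0$ on $\cube$ satisfies
$(1+\Lambda_n)^d\epsilon_n^2\pto0$.
\item C2. $\pi$ has a density that is bounded away from zero in some neighborhood of
$\pi$-almost every point.
\item A4. $\xi_t$ has a bounded density $p_\xi$.
\end{itemize}

\begin{remark}[Comparison with the original conditions]
\citet{wu26} assumes a bounded smooth $p_\xi$, a constant lower bound for the density of
$\pi$ on $\cube$, and $\Lambda_n^d\epsilon_n^2\to0$. The lower bound forces
$\sup_nB_n<\infty$. Then A3 gives $|Y_t|<\sup_nB_n$ almost surely and $\mu_n\to0$, so
$\epsilon_n\pto0$. Thus the original conditions imply ours. Our C2 also holds for every
continuous density, including those with unbounded support.
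\end{remark}

The next lemma is a local form of the Lipschitz argument in Lemma 3.4 of \citet{wu26}.

\begin{lemma}\label{lem:point}
Assume the conditions of Theorem~\ref{thm:main}, C1 and C2. Let $U_n$ have law $\pi$ and
let $U_n'-U_n\pto0$, with arbitrary dependence on the data. Then
$\hat f_n(U_n')-f_0(U_n)\pto0$.
\end{lemma}

A quantile coupling, in the spirit of \citet{bickel81}, then keeps the bootstrap path
close to the true future path.

\begin{theorem}[Theorem 3.6 of \citealp{wu26}]\label{thm:boot}
Assume the conditions of Theorem~\ref{thm:main}, C1, C2 and A4, and fix $j\ge1$. Let
$F_{n,j}$ and $F_{n,j}^*$ be the distribution functions of $Y_{n+j}$ and $Y_{n+j}^*$
given $\bar Y_n$. Then
\[
\sup_{y\in\mathbb R}|F_{n,j}^*(y)-F_{n,j}(y)|\pto0.
\]
The same holds with $F_{n,j}^*$ replaced by the empirical distribution function of $S$
bootstrap replicates, provided $S\to\infty$.
\end{theorem}

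Since $F_{n,j}$ is continuous, its value at the bootstrap $u$-quantile differs from $u$
by at most this supremum. The quantile prediction interval is therefore asymptotically
valid.

\section{Discussion}\label{sec:disc}
Lemma~\ref{lem:oracle} uses the network class only through its uniform bound and its
pseudo-dimension, so it applies to other sieves as well. The rate in
Theorem~\ref{thm:main} belongs to the architecture chosen by \citet{wu26} and is not
claimed to be minimax. We have not treated the pertinent prediction interval of that
paper, which rests on an additional assumption about the limit law of the estimation
error.

\appendix
\section{Proof}

\subsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}
\begin{proof}
Implied constants depend only on $d$ and $r$. The function
$g(u)=f_0(2B_nu-B_n\mathbf 1)/(A(1+2B_n)^r)$ has H\"older norm at most one on $[0,1]^d$.
It suffices to approximate $g$ within $O(M^{-r})$. We can then undo the scaling and clip
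the output to $[-B_n,B_n]$, which does not increase the error on $\cube$.

For $v\in\{0,\dots,M\}^d$ and $u\in[0,1]^d$, let $\phi_v(u)$ be the length of the set of
$s\in[0,1)$ such that $\lfloor Mu_i+s\rfloor=v_i$ for all $i$. Then $\sum_v\phi_v=1$, and
$\phi_v(u)=0$ unless $|u-v/M|\le\sqrt d/M$. The set is an intersection of intervals, so
\[
\phi_v(u)=\sigma\Bigl(\min\bigl\{1,\min_i(v_i+1-Mu_i)\bigr\}
-\max\bigl\{0,\max_i(v_i-Mu_i)\bigr\}\Bigr),
\]
a network of size $O(1)$. Write the Taylor polynomial of $g$ of degree $k$ at $v/M$ as
$\sum_\nu c_{v,\nu}u^\nu$, where $u^\nu$ runs over the monomials of degree at most $k$
and $c_{v,\nu}=O(1)$. Taylor's theorem gives
\[
g(u)=\sum_\nu u^\nu\psi_\nu(u)+O(M^{-r}),\qquad \psi_\nu=\sum_vc_{v,\nu}\phi_v.
\]
Each $\psi_\nu$ is bounded by $O(1)$ and is a network of depth $O(1)$ and width $O(M^d)$.

It remains to perform $O(1)$ multiplications of bounded numbers, each within $O(M^{-r})$.
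By scaling and $4xy=|x+y|^2-|x-y|^2$, it is enough to square $x\in[0,1]$. Put
$\tau(x)=\operatorname{dist}(Mx,\mathbb Z)$ and $\ell(x)=x^2-M^{-2}\tau(x)^2$. Where $j$
is the integer nearest to $Mx$, we have $\ell(x)=2jx/M-j^2/M^2$. So $\tau$ and $\ell$ are
continuous with at most $2M$ linear pieces. Iterating $x^2=\ell(x)+M^{-2}\tau(x)^2$ gives
\[
0\le x^2-\sum_{i=0}^kM^{-2i}\ell(\tau^{\circ i}(x))\le M^{-2(k+1)}\le M^{-r},
\]
where $\tau^{\circ i}$ is the $i$-th iterate. By Remark~\ref{rem:build}, the sum is a
network of depth $O(1)$ and width $O(M)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prod}}
\begin{proof}
Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $(s_i)$ be independent uniform
signs. The product in the lemma is the conditional expectation of
$\prod_i(1+g(Z_i)-g(Z_i'))$ given $(Z_i)$. Exchanging $Z_i$ and $Z_i'$ whenever $s_i=-1$
preserves their joint law. Hence the left side is at most
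\[
\E\sup_{g\in\mathcal G}\prod_{i=1}^m\bigl(1+s_i[g(Z_i)-g(Z_i')]\bigr).
\]
Given the $2m$ points, this is a maximum of at most $N$ non-negative products, each of
mean one. Bound the maximum by the sum.
\end{proof}

\subsection{Proof of Lemma \ref{lem:oracle}}
\begin{proof}
Divide the clipped responses and all functions by $2B_n$, so that their values lie in
$[-1,1]$, and let $Z_t=(X_t,\tilde Y_t)$. As in \citet[Theorem 12.2]{ab99}, round each
$f$ to $f^\circ=\lceil nf\rceil/n$. The value $f^\circ(x)$ is determined by the $2n$
comparisons $f(x)>j/n$, $-n\le j<n$. By Sauer's lemma, the rounded functions have at most
$N=(4n^2+1)^V$ restrictions to any $2n$ points. Define
\[
\Delta_f(x,y)=(y-f^\circ(x))^2-(y-f^*(x))^2,\qquad
g_f=e^{-\Delta_f/64},\qquad h_f=1-\E g_f(Z_1).
\]
Since $|\Delta_f|\le4$, we have $g_f\in[1/2,3/2]$. Put $R_f=\|f^\circ-\tilde f\|^2$ and
$R^*=\|f^*-\tilde f\|^2$. Then $\E\Delta_f=R_f-R^*$, and $|\Delta_f|\le4|f^\circ-f^*|$
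gives $\E\Delta_f^2\le32(R_f+R^*)$. As $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:h}
h_f\ge\frac{R_f-R^*}{64}-\frac{32(R_f+R^*)}{64^2}=\frac{R_f-3R^*}{128}.
\end{equation}

Split $\{1,\dots,n\}$ into its $a$ residue classes $I$ modulo $a$. Since $Z_t$ depends
only on $Y_{t-d},\dots,Y_t$, detaching one observation at a time and using the definition
of $\beta$ gives
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\bigl(\operatorname{Law}(Z_t)_{t\in I},\
\operatorname{Law}(Z_1)^{\otimes|I|}\bigr)\le|I|\,\beta(a-d).
\end{equation}
By Lemma~\ref{lem:prod} and Markov's inequality,
$\sup_f\prod_{t\in I}(g_f(Z_t)+h_f)\le nNe^\delta$ except with probability
$e^{-\delta}/n+|I|\beta(a-d)$. Multiply over the classes. With probability at least
$1-e^{-\delta}-n\beta(a-d)$,
\[
\prod_{t=1}^n\bigl(g_f(Z_t)+h_f\bigr)\le(nNe^\delta)^a\qquad\text{for all }f.
\]
If $h_f\ge0$, then $g_f+h_f\ge g_f(1+h_f/2)\ge g_fe^{h_f/4}$, because $g_f\le2$ and
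$h_f\le1/2$. Taking logarithms and using \eqref{eq:h} yields
\[
R_f\le3R^*+8\Bigl[\frac1n\sum_{t=1}^n\Delta_f(Z_t)\Bigr]_+
+\frac{512\,a\log(nNe^\delta)}n.
\]
If $h_f<0$, this follows from \eqref{eq:h} alone. Finally, rounding moves $f$ by at most
$1/n$ and each squared loss by at most $4/n$, and $\log(nN)=O(V\log n)$. Undoing the
scaling proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
We may assume $\mu_n<\infty$. Put $\rho_n=n^{rK_B-r\gamma}$ and take $f^*$ from
Lemma~\ref{lem:approx} with $M=\lceil n^\gamma\rceil$. For large $n$, we have $f^*\in\NN$
and $|f^*-f_0|\lesssim\rho_n$ on $\cube$. For the event $G=\{X_1\notin\cube\}$, a union
bound and Jensen's inequality give
\[
\E[f^*(X_1)^2\mathbf 1_G]\le B_n^2\,\Prob(G)\le d\mu_n,\qquad
\E[f_0(X_1)^2\mathbf 1_G]\le\E[Y_1^2\mathbf 1_G]\le B_n^2\,\Prob(G)+\mu_n.
\]
Hence $\|f^*-f_0\|^2\lesssim\rho_n^2+\mu_n$. Jensen's inequality also gives
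$\|\tilde f-f_0\|^2\le\E(Y_1-\tilde Y_1)^2\le\mu_n$.

Apply Lemma~\ref{lem:oracle} with $\delta=\delta_n$ and $a=d+2\lceil\log^2n\rceil$, so
that $n\beta(a-d)\le C_\beta'n^{1-2C_\beta\log n}$. By Remark~\ref{rem:count},
$V\log n\lesssim n^{2d\gamma}\log^6n\lesssim\delta_n$. Since $1-2K_B=2(r+d)\gamma$,
\[
\frac{B_n^2\,a\,\delta_n}{n}\asymp n^{2K_B-1+2rK_B+2d\gamma}\log^8n=\rho_n^2\log^8n.
\]
If $\max_{1\le t\le n}|Y_t|<2B_n$, then $\tilde Q_n=Q_n$, and \eqref{eq:erm} gives
\begin{equation}\label{eq:basic}
\tilde Q_n(\hat f_n)-\tilde Q_n(f^*)\le\theta_n.
\end{equation}
By the triangle inequality,
$\|\hat f_n-f_0\|^2\lesssim\rho_n^2\log^8n+\mu_n+\theta_n$ outside an event whose
probability is bounded as in \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:point}}
\begin{proof}
Fix $\eta\in(0,1)$. Call $x$ good if the open ball of radius $2\eta$ about $x$ lies in
$\cube$ and the density of $\pi$ is at least $\eta$ on it. By C2, A3 and the uniform
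continuity of the distribution function of $Y_1$,
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\Prob(U_n\text{ is not good})=0.
\]
Suppose that $U_n$ is good and $|U_n'-U_n|<\eta$. Then
$|f_0(U_n')-f_0(U_n)|\le\sqrt d\,A\eta^{\min(r,1)}$ by A1. If moreover
$|(\hat f_n-f_0)(U_n')|>2\eta$, then $|\hat f_n-f_0|\ge\eta$ on the ball of radius
$\eta/(1+\Lambda_n)$ about $U_n'$. With $\omega_d$ the volume of the unit ball, this gives
\[
(1+\Lambda_n)^d\|\hat f_n-f_0\|^2\ge\omega_d\,\eta^{d+3}.
\]
The probability of this inequality tends to zero by Theorem~\ref{thm:main}, A3 and C1.
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}}
\begin{proof}
Let $F_\xi$ be the distribution function of $\xi_1$. The variables
$W_i=F_\xi(\xi_{n+i})$, $1\le i\le j$, are i.i.d.\ uniform and independent of the data.
Let $T_i$ be the index of the $\lceil nW_i\rceil$-th smallest of $\xi_1,\dots,\xi_n$.
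Given the data, the $T_i$ are i.i.d.\ uniform on $\{1,\dots,n\}$. So we may take
$\xi_{n+i}^*=\hat\xi_{T_i}$, and $X_{T_i}$ has law $\pi$. Now
\[
\xi_{n+i}^*-\xi_{n+i}=(f_0-\hat f_n)(X_{T_i})+\bigl(\xi_{T_i}-F_\xi^{-1}(W_i)\bigr)\pto0.
\]
The first term tends to zero by Lemma~\ref{lem:point}, and the second because sample
quantiles converge at all but countably many levels. Next,
\[
Y_{n+i}^*-Y_{n+i}=\hat f_n(X_{n+i}^*)-f_0(X_{n+i})+\xi_{n+i}^*-\xi_{n+i}.
\]
Since $X_{n+1}^*=X_{n+1}$ and each $X_{n+i}$ has law $\pi$, Lemma~\ref{lem:point} and
induction on $i$ give $Y_{n+j}^*-Y_{n+j}\pto0$. Given the data, $Y_{n+j}$ is $\xi_{n+j}$
plus an independent variable, so its density is at most $\sup p_\xi$. For every $\eta>0$,
therefore,
\[
\sup_y|F_{n,j}^*(y)-F_{n,j}(y)|\le
\Prob\bigl(|Y_{n+j}^*-Y_{n+j}|>\eta\mid\bar Y_n\bigr)+\eta\sup p_\xi.
\]
The first term on the right tends to zero in mean, which proves the first claim. The
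second follows from the Glivenko--Cantelli theorem, which is uniform in the underlying
law, applied given the data.
\end{proof}

\subsection{Proof of the last claim in Remark \ref{rem:compare}}\label{app:tail}
\begin{proof}
The event $\max_t|Y_t|<2B_n$ was used only for \eqref{eq:basic}, so we find a substitute
for that inequality. Keep the notation of Appendix~\ref{app:main}, and put
$p=\Prob(|Y_1|\ge2B_n)$ and $s=\lceil\log^3n\rceil$. For each residue class $I$,
\eqref{eq:tv} gives $\Prob(\max_t|Y_t|<2B_n)\le e^{-|I|p}+n\beta(a-d)$. By A3, it follows
that $|I|p\le1/e$ for all $I$ when $n$ is large.

In an i.i.d.\ sample of size $|I|$, the inputs are almost surely distinct by A2. The
probability that at least $s$ responses reach $2B_n$ in absolute value is at most
$(|I|p)^s\le e^{-s}$. By \eqref{eq:tv}, except with probability $ae^{-s}+n\beta(a-d)$,
the set $D=\{X_t:1\le t\le n,\ |Y_t|\ge2B_n\}$ has at most $as$ points, and $X_t\in D$
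for at most $a^2s$ indices $t$.

For each $z\in D$, add to $f^*$ the spike
$(\hat f_n-f^*)(z)\,\sigma(1-\sum_i|x_i-z_i|/\eta)$, with $\eta$ so small that it vanishes
at all other observed inputs. Clip the result to $[-2B_n,2B_n]$. This network has bounded
depth and width $O(M^d+as)=o(H_n)$, so it lies in $\NN$. It equals $\hat f_n$ on $D$ and
$f^*$ at the other observed inputs. When it is inserted in \eqref{eq:erm}, the terms with
$X_t\in D$ cancel, and $\tilde Y_t=Y_t$ in all the others. Hence
\[
\tilde Q_n(\hat f_n)-\tilde Q_n(f^*)\le\theta_n+16B_n^2a^2s/n
=\theta_n+o(\rho_n^2\log^8n).
\]
This serves in place of \eqref{eq:basic}. The total exceptional probability is
$e^{-\delta_n}+2n\beta(a-d)+ae^{-s}$, which for large $n$ is below the sum of the first
two terms of \eqref{eq:wu}.
\end{proof}

\end{document}
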